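\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lk}{\mathrm{link}}

\begin{document}

\title{Identifying the Sparsest Realization of a Network\\ from a Bounded Number of Ports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether sparsity determines the state coordinates of a linear time-invariant system. The system is a network of $n$ agents with an unknown interaction graph. A few agents, called ports, are actuated and measured, and all others are hidden. We give a graph-theoretic condition under which, for generic coupling matrices, the true network is the \emph{unique sparsest realization} of its transfer function: any realization with no more links, of any order, differs from it only by a relabeling of the agents and a change of coordinates inside each agent. We verify the condition for every expander with degrees between $3$ and $k$ whose short cycles are far apart. The required number of ports is \emph{independent of $n$}, and the ports may be placed anywhere off the short cycles. For random $k$-regular networks, a number of ports of order $k$ is both necessary and sufficient. As a consequence, a link-regularized estimator recovers the entire hidden graph exactly from finitely many noisy trajectories, with no stability assumption. The estimator is not claimed to be efficient.
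\end{abstract}

\section{Introduction}

Large dynamical systems are often built from small subsystems, each of which interacts with only a few others. This structure is very useful for identification. Fattahi and Sojoudi~\cite{FS} showed that block-sparse state and input matrices can be learned from a number of trajectories that is logarithmic in the dimension, and a single trajectory suffices for stable systems~\cite{FMS}. These results assume that the whole state is measured in the coordinates that make the system sparse. Without this assumption, the standard methods return the system only up to a similarity transformation~\cite{OO,F}, which destroys the sparsity.

Motivated by distributed control, the paper~\cite[Section~II]{FS} asks whether the sparsest of these equivalent models can be estimated from data. Two issues underlie this question. There may be several sparsest models with different graphs. Moreover, the sparsest model may be unrelated to the network that generated the data.

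The existing results suggest that a large part of the network must be accessible. A transfer function does not determine the network structure without prior information~\cite{GW}, and very different networks can produce identical measurements~\cite{GL}. If each link carries an arbitrary transfer function, every node must be excited or measured~\cite{BGH}. When the graph is \emph{known}, local identifiability of the weights is a rank condition~\cite{Glover}, and symmetric weights of known sign are identifiable from a zero forcing set~\cite{BM,WTC}. In a bounded-degree expander, such a set contains a constant fraction of the nodes. Unknown graphs with hidden nodes have been recovered when the hidden part is a tree~\cite{SEKZ}, or when the observed nodes satisfy a metric separation condition~\cite{BILL}. In the related problem of delay tomography, sparse random graphs were recovered in~\cite{AHK} from about $n^{11/12}$ accessible nodes. Finally, realizations with a \emph{prescribed} sparsity pattern can be found by solving polynomial equations~\cite{DL}.

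In this work, we show that a bounded number of accessible agents can determine a sparse network of any size. Theorem~\ref{thm1} gives a condition, stated in terms of disjoint paths, under which a generic network is the unique sparsest realization of its transfer function. The competing realizations may have any number of agents, any degrees, one-way links, and arbitrary input and output matrices. Theorem~\ref{thm2} proves that locally tree-like expanders satisfy this condition with a number of ports that does not depend on their size. This number is optimal up to an absolute constant for random regular graphs. Theorem~\ref{thm3} turns uniqueness into exact recovery from noisy data. To the best of our knowledge, identifiability of expander networks from a bounded number of nodes was not known even when the graph is given.

The proof borrows ideas from the rigidity theory of frameworks. We compare the tangent spaces of two equivalent generic models, as in~\cite{Connelly,GTT}. We pass from local to global uniqueness by deleting a node, as in~\cite{Tanigawa}, and we build graphs one node at a time, in the manner of Henneberg constructions. We also use the classical relation between disjoint paths and the generic rank of a transfer matrix~\cite{vdW}. The new ingredients are an argument that spreads the agreement of two realizations from an agent to its neighbors, and a greedy construction of node orderings in expanders.

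Our results concern identifiability and consistency. The estimator requires a combinatorial search, and we do not bound the dependence of its sample size on $n$.

\vspace{2mm}
{\bf Notations:} All matrices are partitioned into $D\times D$ blocks, and $M_{ij}$ denotes a block. The reader may take $D=1$ throughout. The block column $e_i$ has the identity in position $i$ and zeros elsewhere, and $E_S=[e_i]_{i\in S}$. We write $[Y,A]=YA-AY$. Graphs are simple and undirected. The set of neighbors of node $i$ is $N(i)$, and $N[i]=N(i)\cup\{i\}$. The subgraph induced by $K$ is $G[K]$, and $e(J,K)$ is the number of edges between disjoint sets $J$ and $K$. A graph on $V$ is an \emph{$h$-expander} if $e(J,V\setminus J)\ge h|J|$ whenever $|J|\le|V|/2$. A property is \emph{generic} in a linear space if it holds outside a proper algebraic subset, and hence almost everywhere.

\section{Problem Formulation}

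Consider the system
\begin{equation}\label{sys}
x[t+1]=Ax[t]+Bu[t]+w[t],\qquad y[t]=Cx[t]+\nu[t],
\end{equation}
consisting of $n$ agents with $D$ states each. The agents are the nodes of a graph $G=(V,E)$, and $A$ belongs to
\[
\cL(G)=\{A:\ A_{ij}=0\text{ whenever }i\ne j\text{ and }\{i,j\}\notin E\}.
\]
The blocks $A_{ij}$ and $A_{ji}$ are unrelated. A set $S\subseteq V$ of $m$ \emph{ports} is actuated and measured, so that
\begin{equation}\label{ports}
B=E_SB_0,\qquad C=C_0E_S^\top ,
\end{equation}
where the gains $B_0$ and $C_0$ are block diagonal and invertible. The graph, the positions of the ports in it, and all three matrices are unknown. We write $\Theta^*=(A,B,C)$.

A \emph{realization} is a real triple $\Theta'=(A',B',C')$, with any number of agents of size $D$, whose transfer function equals $C(zI-A)^{-1}B$. The \emph{links} of a triple are the nonzero off-diagonal blocks of $A'$ and the nonzero blocks of $B'$ and $C'$. Their number is denoted by $\|\Theta'\|_\lk$. Generically,
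\[
\|\Theta^*\|_\lk=\ell:=2|E|+2m .
\]
A triple is \emph{trim} if every agent lies on a directed walk of links from an input to an output. Deleting the other agents preserves the transfer function and adds no links, so it is enough to consider trim triples.

Two triples are \emph{equivalent} if
\begin{equation}\label{sim}
A=QA'Q^{-1},\qquad B=QB',\qquad C=C'Q^{-1}
\end{equation}
for an invertible $Q$ with exactly one nonzero block in each block row and block column. Such a matrix relabels the agents and changes the coordinates inside each of them. Equivalent triples have the same transfer function and the same graph, so recovery up to equivalence is the best possible outcome.

\begin{definition}
{\rm The triple $\Theta^*$ is the \emph{unique sparsest realization} if every trim realization with at most $\|\Theta^*\|_\lk$ links is equivalent to $\Theta^*$.}
\end{definition}

The data consist of $d$ independent trajectories with $x[0]=0$. The inputs are i.i.d.\ $N(0,I)$. The sequences $w$ and $\nu$ are zero-mean, jointly Gaussian, and independent of the inputs. Suppose that an upper bound $\bar n$ on $n$ and an upper bound $\Lambda$ on the magnitudes of the entries of $\Theta^*$ are given, and let the trajectories have length $T=2\bar nD$. Define
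\[
\Psi_T(\Theta')=(C'A'^{\,t}B')_{t=0}^{T-1},\qquad
\hat M=\Big(\frac1d\sum_{j=1}^d y^{(j)}[t+1]\,u^{(j)}[0]^\top\Big)_{t=0}^{T-1}.
\]
We study the link-regularized estimator
\begin{equation}\label{est}
\hat\Theta\in\arg\min_{\Theta'}\ \|\hat M-\Psi_T(\Theta')\|_F+\lambda_d\|\Theta'\|_\lk ,
\end{equation}
where $\Theta'$ ranges over the trim triples with at most $\bar n$ agents and entries bounded by $\Lambda$.

\section{Main Results}

A node set $X$ is \emph{linked} to $S$ if there are $|X|$ node-disjoint paths from $X$ to $S$. Paths consisting of one node are allowed.

\begin{definition}\label{def2}
{\rm Let $H\subseteq H^+$ be graphs on the same nodes. A \emph{linked ordering} of $(H,H^+)$ from a nonempty set $S$ is an ordering of the nodes that lists $S$ first, such that for every later node $v$:
\begin{itemize}
\item $v$ has an earlier neighbor in $H$;
\item the earlier neighbors of $v$ in $H^+$ are linked to $S$ in the subgraph of $H$ induced by the earlier nodes.
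\end{itemize}
If $H^+=H$, we call it a linked ordering of $H$.}
\end{definition}

Let $G_i^+$ be obtained from $G-i$ by joining all pairs of nodes in $N(i)$.

\begin{assumption}\label{asp}
{\rm There is a set $V_0\subseteq V$ with the following properties:
\begin{itemize}
\item[A1.] (Coverage): $G[V_0]$ is connected and contains a port, and every agent is in $V_0$ or adjacent to it.
\item[A2.] (No triangles): No agent of $V_0$ lies on a triangle.
\item[A3.] (Linkage): For every $i\in V_0$, the pair $(G-i,G_i^+)$ has a linked ordering from some set $S_i\subseteq S\setminus\{i\}$.
\end{itemize}}
\end{assumption}

Assumption A3 says that, with any one agent of $V_0$ removed, the network can be assembled so that the neighbors of each new agent reach the ports along separate routes. A port can serve any number of agents in turn, which is why the number of ports need not grow with $n$.

\begin{theorem}[unique sparsest realization]\label{thm1}
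Suppose that Assumption~\ref{asp} holds. For generic $A\in\cL(G)$ and all gains $B_0,C_0$, the triple $\Theta^*$ is the unique sparsest realization of its transfer function.
\end{theorem}

Thus, the transfer function determines the number of agents, the graph, the positions of the ports, and the coupling matrices, all up to equivalence. The next theorem shows how few ports are needed.

\begin{theorem}[bounded number of ports]\label{thm2}
For every $k\ge3$ and $h>0$, there is a constant $L=L(k,h)$ with the following property. Let $G$ be an $h$-expander with degrees between $3$ and $k$, in which every connected subgraph with at most $L$ nodes contains at most one cycle. Suppose that at least
\begin{equation}\label{count}
10k^2/h
\end{equation}
ports lie on no cycle of length less than $L$. Then, Assumption~\ref{asp} holds.
\end{theorem}

Neither $L$ nor~\eqref{count} depends on $n$ or $D$. If $G$ has girth greater than $L$, every placement of the ports is allowed, including one that puts them all in a small neighborhood.

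\begin{corollary}\label{cor1}
There is an absolute constant $c_0$ such that the following statements hold for every fixed $k\ge3$:
\begin{itemize}
\item[1.] Let $G$ be a uniformly random $k$-regular graph, and choose $m\ge c_0k$ ports independently of $G$. With probability tending to one as $n\to\infty$, the triple $\Theta^*$ is generically the unique sparsest realization.
\item[2.] If $m\le k/2-1$, then for every $k$-regular graph, $\Theta^*$ is generically not a sparsest realization.
\end{itemize}
\end{corollary}
\begin{proof}
With probability tending to one, $G$ is an $h$-expander with $h=c'k$ for an absolute constant $c'>0$~\cite{Bollobas}. Moreover, with probability tending to one, no subgraph of bounded size has more edges than nodes, and a given bounded set of nodes avoids all cycles of bounded length~\cite{Wormald}. Theorems~\ref{thm1} and~\ref{thm2} give the first statement. For the second, a generic $A$ has distinct eigenvalues, so its real modal form is tridiagonal. This form has at most $2(n-1)+2mn<kn$ links.
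\end{proof}

We now return to noisy data.

\begin{theorem}[exact recovery]\label{thm3}
Suppose that Assumption~\ref{asp} holds, $A\in\cL(G)$ is generic, and $\lambda_d=d^{-1/4}$. There is a number $c$, depending on $\Theta^*$, the noise distribution, $\bar n$, and $\Lambda$, such that for $\delta\in(0,1)$ and $d\ge c\log^2(2/\delta)$, the following statements hold with probability of at least $1-\delta$:
\begin{itemize}
\item[1.] After relabeling, $\hat\Theta$ has exactly the agents and links of $\Theta^*$.
\item[2.] Some triple equivalent to $\hat\Theta$ is within $c\sqrt{\log(2/\delta)/d}$ of $\Theta^*$ in every entry.
\end{itemize}
\end{theorem}

The next corollary treats the setting of~\cite{FS}, with the state measured in unknown coordinates.

\begin{corollary}\label{cor2}
Suppose that Assumption~\ref{asp} holds and $A\in\cL(G)$ is generic. Let $w[t]$ be i.i.d.\ with an unknown block diagonal covariance $\Sigma_w\succ0$, and suppose that one observes $u[t]$ and $Px[t]$ for an unknown invertible matrix $P$. Then, the distribution of the data determines $A$, $B$, and $P$, up to relabeling the agents and changing the coordinates inside each agent.
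\end{corollary}
\begin{proof}
Regression determines $\tilde A=PAP^{-1}$, $\tilde B=PB$, and $\tilde\Sigma=P\Sigma_wP^\top$. The triple $(\tilde A,\tilde B,\tilde B^\top\tilde\Sigma^{-1})$ is related by $P$ to $(A,B,B^\top\Sigma_w^{-1})$, which has the form~\eqref{ports}. Theorem~\ref{thm1} determines the latter triple up to equivalence, and the similarity between two minimal realizations is unique.
\end{proof}

\section{Proofs}

We first collect the required facts. A \emph{pattern space} is the linear space of triples whose links lie in a prescribed set of positions, with the diagonal blocks of the state matrix left free. It is \emph{trim} if its generic element is trim.

\begin{lemma}\label{l1}
The following statements hold:
\begin{itemize}
\item[1.] A generic element of a trim pattern space is minimal, i.e., controllable and observable.
\item[2.] Two triples with at most $n$ agents have the same transfer function if their values of $\Psi_{2nD}$ agree. If both are minimal, they have the same size and satisfy~\eqref{sim} for a unique invertible $Q$, which depends smoothly on them.
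\item[3.] If $(A,B,C)$ is minimal with $n$ agents and $T\ge2nD$, then the kernel of the derivative of $\Psi_T$ consists of the directions $([Y,A],YB,-CY)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $D=1$, the first statement is the structural controllability theorem and its dual~\cite{DCW}, since every state is accessible and has a self-loop. Taking Kronecker products with $I_D$ gives the general case. The second statement is classical~\cite{Kailath}. For the third, let $\mathcal O$ and $\mathcal R$ be the observability and controllability matrices. Along a kernel direction, $\mathcal{OR}$ and $\mathcal OA\mathcal R$ have zero derivative. Since $\mathcal O$ and $\mathcal R$ have full rank, the first fact gives $\dot{\mathcal R}=Y\mathcal R$ and $\dot{\mathcal O}=-\mathcal OY$ for some $Y$. The second then gives $\dot A=[Y,A]$. The converse is immediate.
\end{proof}

\begin{lemma}[Menger; Perfect~\cite{Perfect}]\label{l2}
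In any graph, the sets linked to $S$ are the independent sets of a matroid. The rank of a set $X$ is the minimum size of a node set that meets every path from $X$ to $S$.
\end{lemma}

The next two lemmas supply the algebraic and combinatorial parts of the argument.

\begin{lemma}[Rigidity]\label{l3}
Suppose that $(H,H^+)$ has a linked ordering from $S$, and let $A\in\cL(H)$ be generic. If $[Y,A]\in\cL(H^+)$ and $Y$ has no nonzero off-diagonal block in the rows and columns indexed by $S$, then $Y$ is block diagonal.
\end{lemma}

\begin{lemma}[Orderings of expanders]\label{l4}
Given $k\ge3$ and $h_0>0$, put $r=\lceil3k/h_0\rceil$ and $g_0=(2k+2)(r+1)+1$. Every $h_0$-expander $H$ with maximum degree at most $k$ and girth at least $g_0$ has a linked ordering from every set $S$ with $|S|\ge k+k^2/h_0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{l3}:}

Let $R=(zI-A)^{-1}$, and consider the linear map
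\[
\mathcal J_A(X)=E_S^\top RXRE_S,\qquad X\in\cL(H^+),
\]
whose values are rational matrices in $z$. Let $f$ be the number of nodes outside $S$. We claim that, for generic $A\in\cL(H)$,
\begin{equation}\label{ker}
\dim\ker\mathcal J_A\le fD^2 .
\end{equation}
The coefficients of $\mathcal J_A(X)$ at infinity are polynomial in $A$, so it suffices to find one $A$ satisfying~\eqref{ker}. We use induction on $f$. If $f=0$, then $RXR=0$ implies $X=0$.

Let $v$ be the last node, and let $N$ be its set of neighbors in $H^+$. For $A_0\in\cL(H-v)$, define
\[
F_1(z)=E_S^\top(zI-A_0)^{-1},\qquad F_2(z)=(zI-A_0)^{-1}E_S .
\]
For generic $(A_0,z_0)$, the matrix $F_1(z_0)E_N$ has full column rank. To see this, orient the disjoint paths from $N$ toward $S$, give their edges the weight $I_D$, set all other blocks of $A_0$ to zero, and take $z_0=1$. The rows indexed by the ends of the paths then form an identity matrix. Similarly, $E_N^\top F_2(z_0)$ generically has full row rank. Fix $(A_0,z_0)$ with both properties, such that $z_0$ is not an eigenvalue of $A_0$ and $A_0$ satisfies the induction hypothesis.

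Let $j$ be a neighbor of $v$ in $H$, and write
\[
A=\begin{bmatrix}A_0&\epsilon e_j\\ \epsilon e_j^\top&z_0I\end{bmatrix},\qquad
X=\begin{bmatrix}X_0&\beta/\epsilon\\ \gamma^\top/\epsilon&\mu/\epsilon^2\end{bmatrix},
\]
where the block columns $\beta$ and $\gamma$ are supported on $N$. As $\epsilon\to0$ with $(X_0,\beta,\gamma,\mu)$ fixed, $\mathcal J_A(X)$ converges to
\begin{equation}\label{lim}
F_1X_0F_2+\frac{F_1(\beta e_j^\top+e_j\gamma^\top)F_2}{z-z_0}+\frac{F_1e_j\mu e_j^\top F_2}{(z-z_0)^2}.
\end{equation}
Suppose that~\eqref{lim} vanishes. By the two rank properties, the double pole at $z_0$ gives $\mu=0$. The simple pole then gives $\beta e_j^\top+e_j\gamma^\top=0$, and the solutions of this equation are $\beta=e_j\Delta$ and $\gamma^\top=-\Delta e_j^\top$ with $\Delta\in\mathbb R^{D\times D}$. What remains is $\mathcal J_{A_0}(X_0)=0$. Hence, the kernel of the limiting map has dimension at most $D^2+(f-1)D^2$. The rank of this map is attained by evaluation at finitely many points $z$, so~\eqref{ker} holds for small $\epsilon\ne0$.

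Now let $A$ be generic. Every node is connected to $S$ in $H$, so $(A,E_S)$ is controllable by Lemma~\ref{l1}. Consequently, the map $Y\mapsto[Y,A]$ is injective on
\[
\mathcal Y=\{Y:\ YE_S=0,\ E_S^\top Y=0\}.
\]
Since $R[Y,A]R=YR-RY$, every $Y\in\mathcal Y$ with $[Y,A]\in\cL(H^+)$ yields an element of $\ker\mathcal J_A$. The block diagonal elements of $\mathcal Y$ already account for $fD^2$ dimensions, so there are no others by~\eqref{ker}. The lemma follows by subtracting from $Y$ its block diagonal part.\qed

\subsection{Proof of Lemma~\ref{l4}:}

We will use the following observation. By cutting a tour of a spanning tree into pieces,
\begin{equation}\label{cover}
\text{a connected set of size $f>r$ is covered by at most $3f/r$ connected sets of size at most $r$.}
\end{equation}

We grow a set $K\supseteq S$ together with a linked ordering of $H[K]$. Independence, rank, and span refer to the matroid of Lemma~\ref{l2} in $H[K]$. For $J$ disjoint from $K$, let $N_K(J)$ be its set of neighbors in $K$. We maintain the invariant
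\begin{itemize}
\item[(I)] If $J$ is connected, disjoint from $K$, and has at most $r$ nodes, then every subset of $N_K(J)$ of size at most $k$ is independent.
\end{itemize}
By the girth bound, the edges from such a set $J$ to $K$ have distinct ends in $K$. Initially $K=S$, and (I) holds. Suppose that $H-K$ is nonempty.

\textit{Step 1 (Small components).} Suppose that $H-K$ has a component $J$ with at most $r$ nodes. It is a tree. Root it at a node that has a neighbor $x\in K$, and append its nodes with parents before children. For the root, Definition~\ref{def2} follows from (I). The earlier neighbors of any other node $v$ are its parent and $N_K(v)$. The parent is joined to $x$ through the root, and $N_K(v)\cup\{x\}$ is independent by (I). Thus, the ordering extends to $K\cup J$. No remaining node is adjacent to $J$, so (I) is preserved. In the following steps, assume that all components of $H-K$ have more than $r$ nodes.

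\textit{Step 2 (A set of large rank).} We show that some connected set $J$ outside $K$ satisfies
\begin{equation}\label{rank}
\operatorname{rank}N_K(J)\ge k .
\end{equation}
If a component $F$ of $H-K$ contains at most half of the nodes, then $e(F,K)\ge h_0|F|$. By~\eqref{cover}, a connected subset of $F$ of size at most $r$ has at least $h_0r/3\ge k$ edges to $K$, and (I) gives~\eqref{rank}.

Otherwise, $H-K$ has a single component $F$, and $K$ contains less than half of the nodes. If $N_K(F)$ had rank less than $k$, a set $Z$ of fewer than $k$ nodes would separate it from $S$ in $H[K]$. The nodes reachable from $S\setminus Z$ in $H-Z$ would then lie in $K$ and have fewer than $k^2$ boundary edges. Expansion would give $|S|<k+k^2/h_0$, a contradiction. Hence, $F$ satisfies~\eqref{rank}.

\textit{Step 3 (No shortcuts).} Let $J$ be a connected set outside $K$ of minimum size subject to~\eqref{rank}, and fix a spanning tree of $J$. Mark at most $k$ nodes of $J$ whose neighbors in $K$ already have rank at least $k$. By minimality, every leaf is marked. Mark also the nodes of degree at least three in the tree, so that at most $2k$ nodes are marked.

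Suppose that two distinct nodes of $J$ are joined by a non-tree edge, or by a path with between one and $r$ interior nodes, all outside $K\cup J$. By the girth bound, the tree path between these nodes has at least $g_0-r-2=(2k+1)(r+1)$ interior nodes. Some $r+1$ consecutive ones are unmarked. Deleting them and adding the new path gives a smaller connected set containing all marked nodes, a contradiction. Therefore, $J$ induces a tree, and every connected set of at most $r$ nodes outside $K\cup J$ has at most one neighbor in $J$.

\textit{Step 4 (Appending $J$).} Root $J$ anywhere, and append its nodes with children before parents. If $|J|=1$, this is allowed by (I). Otherwise, minimality shows that every leaf $a$ has a neighbor $x_a\in K$ outside the span of $N_K(J\setminus\{a\})$. In particular, every node of $J$ has an earlier neighbor. Given $v\in J$, choose one leaf $a$ in the subtree of each child of $v$. The set $N_K(v)$ is independent by (I). It stays independent when the nodes $x_a$ are added, since each of them lies outside the span of all the other elements. Routing each child through its subtree to the corresponding $x_a$ links the earlier neighbors of $v$ to $S$.

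It remains to check (I) for $K\cup J$. Let $J'$ be a connected set of at most $r$ remaining nodes, and let $X\subseteq N_{K\cup J}(J')$ have size at most $k$. The set $X\cap K$ is independent by (I), and $X$ has at most one element in $J$ by Step~3. If there is such an element, then $|X\cap K|<k$. By~\eqref{rank}, some $x\in N_K(J)$ lies outside the span of $X\cap K$, and we route the element to $x$ inside $J$. Thus, $X$ is linked to $S$ in $H[K\cup J]$.

Repeating these steps orders all nodes of $H$.\qed

\subsection{Proof of Theorem~\ref{thm1}:}

The proof has four steps:
\begin{itemize}
\item[1.] We fix the genericity conditions and compute the rank of the map from the parameters to the transfer function.
\item[2.] We show that a failure of the theorem gives a smooth family of similarity transformations.
\item[3.] We prove that these transformations preserve one port.
\item[4.] We prove that if they preserve an agent of $V_0$, then they preserve all its neighbors.
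\end{itemize}
Let $\cP$ be the pattern space of $\Theta^*$, which is trim and has dimension $(n+\ell)D^2$. A trim triple has no more agents than links. Hence, by Lemma~\ref{l1}, the map $\Psi=\Psi_{2\ell D}$ determines the transfer function of every triple that we need to consider.

\textit{Step 1:} Fix a port $s\in V_0$. We first observe that $G$ has a linked ordering from $S_s$. In the ordering given by A3 for $i=s$, let $j$ be the last element of $N(s)$. If $j\in S_s$, then $N(s)\subseteq S_s$. Otherwise, $j$ has an earlier neighbor $j'$ in $G-s$, and $j'\notin N(s)$ by A2. The set $(N(s)\setminus\{j\})\cup\{j'\}$ is linked to $S_s$ by paths that avoid $j$. In both cases, $N(s)$ is linked to $S_s$ in $G-s$, so $s$ can be appended.

Call $\Theta\in\cP$ \emph{regular} if it is minimal, its gains are invertible, and the following conditions hold:
\begin{itemize}
\item[R1.] The conclusion of Lemma~\ref{l3} holds for $A$, with the pair $(G,G)$ and the set $S_s$.
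\item[R2.] For every $i\in V_0$, it holds for $A_{-i}$, with the pair $(G-i,G_i^+)$ and the set $S_i$. Here, $A_{-i}$ is $A$ without block row and column $i$.
\item[R3.] $\sum_{j\in J}A_{ij}A_{ji}\ne0$ for every $i$ and every nonempty $J\subseteq N(i)$.
\end{itemize}
Regularity is generic. At a regular point, a kernel direction of $\Psi|_\cP$ has the form $([Y,A],YB,-CY)\in\cP$. The last two components show that $Y$ has no nonzero off-diagonal block in the rows and columns of the ports. By R1, $Y$ is block diagonal. The kernel therefore has dimension $nD^2$, and $\Psi|_\cP$ has rank $\ell D^2$.

\textit{Step 2:} Fix one of the finitely many trim pattern spaces $\cP'$ with $\ell'\le\ell$ links, and let $n'$ be its number of agents. Let $\mathcal B$ be the set of $\Theta\in\cP$ that have a realization in $\cP'$ not equivalent to $\Theta$. This set is semialgebraic. We will show that it has empty interior, so that it lies in a proper algebraic subset. This proves the theorem for generic $(A,B_0,C_0)$. The result then holds for all gains, because a change of gains acts on all realizations without changing their links.

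Suppose that $\mathcal B$ has nonempty interior. Semialgebraic families have semialgebraic selections, and semialgebraic maps are smooth on a dense open set~\cite{BCR}. Hence, there is a nonempty open set $\Omega\subseteq\cP$ of regular points and a smooth map $\Phi:\Omega\to\cP'$ such that $\Psi\circ\Phi=\Psi$ and $\Phi(\Theta)$ is never equivalent to $\Theta$. Fix $\Theta_0\in\Omega$ and put $\Theta_0'=\Phi(\Theta_0)$.

By the chain rule, $\Psi|_{\cP'}$ has rank at least $\ell D^2$ at $\Theta_0'$. On the other hand, a generic point of $\cP'$ is minimal, and block diagonal similarities give $n'D^2$ independent kernel directions there. The rank of $\Psi|_{\cP'}$ is thus at most $\ell'D^2$ everywhere. It follows that $\ell'=\ell$ and that the rank is constant near $\Theta_0'$. By the constant rank theorem, $\Psi$ maps a neighborhood of $\Theta_0'$ onto a manifold of dimension $\ell D^2$. Near $\Theta_0$, the map $\Psi|_\cP$ is a submersion to this manifold, so it has a smooth local section through $\Theta_0$.

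Composing $\Psi|_{\cP'}$ with this section gives a connected neighborhood $\Omega'$ of $\Theta_0'$ in $\cP'$ and a smooth map $\Theta'\mapsto\Theta$ from $\Omega'$ to $\Omega$. This map preserves the transfer function and sends $\Theta_0'$ to $\Theta_0$. Since $\Omega'$ contains minimal triples, $n'=n$. All triples in $\Omega'$ are therefore minimal, and~\eqref{sim} holds with a smooth invertible matrix $Q=Q(\Theta')$. Differentiating~\eqref{sim} in any direction $(\dot A',\dot B',\dot C')\in\cP'$ and putting $Y=\dot QQ^{-1}$ yields
\begin{equation}\label{tangent}
\big([Y,A]+Q\dot A'Q^{-1},\ \ YB+Q\dot B',\ \ -CY+\dot C'Q^{-1}\big)\in\cP .
\end{equation}

Write $q_a=Qe_a$ and $p_a^\top=e_a^\top Q^{-1}$, so that $p_a^\top q_a=I$ and $p_a^\top q_b=0$ for $a\ne b$. We say that agent $i$ is \emph{matched} with $a$ if $q_a$ and $p_a$ are supported on block $i$ throughout $\Omega'$. In that case, $Yq_a=\dot q_a$ and $p_a^\top Y=-\dot p_a^\top$ show that $Y$ has no nonzero off-diagonal block in row or column $i$. If all agents are matched, then $\Theta_0'$ is equivalent to $\Theta_0$, which is the desired contradiction.

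\textit{Step 3:} Let $\sigma$ index the input and output of port $s$. Since $B=QB'$, the pattern $\cP'$ has a link from input $\sigma$ to some agent $a$. Apply~\eqref{tangent} with $\dot B'=e_ae_\sigma^\top$, $\dot A'=0$, and $\dot C'=0$. Then $[Y,A]\in\cL(G)$, and $Y$ has no nonzero off-diagonal block in the rows and columns indexed by $S\setminus\{s\}$. By R1, $Y$ is block diagonal. Block column $\sigma$ of the second component of~\eqref{tangent} now shows that $q_a$ is supported on $s$. The same argument for an output link gives an agent $b$ such that $p_b$ is supported on $s$. Both $q_a$ and $p_b$ have rank $D$, so $p_b^\top q_a$ is invertible and $b=a$. Hence, $s$ is matched.

\textit{Step 4:} Suppose that $i\in V_0$ is matched with $a$. Take $\dot B'=0$ and $\dot C'=0$ in~\eqref{tangent}, and put $Z=Q\dot A'Q^{-1}$. We claim that
\begin{equation}\label{key}
Z_{-i}\in\cL(G_i^+)\quad\Longrightarrow\quad Z\in\cL(G).
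\end{equation}
Indeed, $Y$ has no nonzero off-diagonal block in the rows and columns indexed by $S\cup\{i\}$. In particular, $[Y,A]_{-i}=[Y_{-i},A_{-i}]$. If $Z_{-i}\in\cL(G_i^+)$, this commutator lies in $\cL(G_i^+)$ by~\eqref{tangent}. By R2, $Y$ is block diagonal. Then $[Y,A]\in\cL(G)$, and~\eqref{tangent} gives $Z\in\cL(G)$.

Let $b\ne a$ be such that $\cP'$ contains both links $(a,b)$ and $(b,a)$. We apply~\eqref{key} three times.
\begin{itemize}
\item For $\dot A'=e_be_a^\top$, the matrix $Z=q_bp_a^\top$ is supported on column $i$, so $Z_{-i}=0$. Thus, $q_b$ is supported on $N[i]$. Since $p_a^\top q_b=0$, it is supported on $N(i)$.
\item For $\dot A'=e_ae_b^\top$, the same argument shows that $p_b$ is supported on $N(i)$.
\item For $\dot A'=e_b\Delta e_b^\top$ with any $\Delta\in\mathbb R^{D\times D}$, the matrix $Z=q_b\Delta p_b^\top$ is now supported on $N(i)\times N(i)$. Hence, $Z\in\cL(G)$. By A2, $Z$ is block diagonal.
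\end{itemize}
Since $\Delta$ is arbitrary, $q_b$ and $p_b$ are supported on a single common block $j\in N(i)$. By continuity, $j$ is constant on $\Omega'$, so $j$ is matched with $b$.

Let $J\subseteq N(i)$ be the set of agents obtained in this way. Different agents $b$ give different elements of $J$. Write $q_a=e_iU$, so that $p_a^\top=U^{-1}e_i^\top$. Then~\eqref{sim} gives
\[
\sum_{j\in N(i)}A_{ij}A_{ji}=(A^2)_{ii}-(A_{ii})^2
=U\Big(\sum_{b\ne a}A'_{ab}A'_{ba}\Big)U^{-1}=\sum_{j\in J}A_{ij}A_{ji}.
\]
By R3, $J=N(i)$. Thus, all neighbors of $i$ are matched. Starting from $s$ and using A1, we conclude that all agents are matched.\qed

\subsection{Proof of Theorem~\ref{thm2}:}

Put $h_0=h/3$, $s_0=\lceil2k^2/h_0\rceil$, and $g=\max\{g_0,2s_0+5\}$, with $g_0$ as in Lemma~\ref{l4}. Let $L$ be an even integer with $L\ge6(g+k+1)$ and $L\ge18/h$. Call a cycle \emph{short} if its length is less than $g$, and let $V_0$ be the set of nodes on no short cycle. Then A2 holds. Short cycles are chordless, disjoint, and pairwise nonadjacent. Since all degrees are at least three, every node on a short cycle has a neighbor in $V_0$.

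Fix $i\in V_0$, and define
\[
W=N[i]\cup(V\setminus V_0),\qquad H=G-W,\qquad S_i=S\setminus W .
\]
The graph $H$ has girth at least $g$. One component of $G[W]$ consists of the star $N[i]$ and at most one short cycle. All other components are short cycles. Each component has at most $g+k+1$ nodes. Since $h\le k$, the bound~\eqref{count} gives $|S_i|\ge10k^2/h-k-1\ge s_0+2k$.

\textit{Step 1 ($H$ is an $h_0$-expander).} It suffices to consider a connected set $J$ containing at most half of the nodes of $H$, and to show that
\begin{equation}\label{loss}
e(J,W)\le\tfrac23\,e(J,V\setminus J).
\end{equation}
Suppose that $|J|\le L/2$. If there were three edges from $J$ to $W$, then $J$ and the components of $G[W]$ met by these edges would contain two cycles, since all components but one contain a cycle. This subgraph has at most $L$ nodes, so $e(J,W)\le2$. Moreover, $G[J]$ is a tree or has exactly one cycle, and counting degrees gives $e(J,V\setminus J)\ge3$. This proves~\eqref{loss}. If $|J|>L/2$, then~\eqref{cover} with $L/2$ in place of $r$ gives $e(J,W)\le12|J|/L\le\frac23h|J|$, and~\eqref{loss} follows again.

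The same argument with $V\setminus V_0$ in place of $W$ shows that $G[V_0]$ is connected, so A1 holds. By Lemma~\ref{l4}, $H$ has a linked ordering from $S_i$.

\textit{Step 2 (Linking the boundary of $W$).} Let $W_1$ be a component of $G[W]$. Two distinct edges from $W_1$ to $H$ have ends at distance greater than $2s_0$ in $H$. Otherwise, they would close a cycle through $H$. If $W_1=N[i]$, this cycle would be short, although $H\subseteq G[V_0]$. If $W_1$ contains a short cycle, there would be two cycles in a connected subgraph with at most $L$ nodes.

Let $X$ be a set of at most $2k$ such ends. We claim that $X$ is linked to $S_i$ in $H$. If not, a set $Z$ with $|Z|<|X|$ separates $X$ from $S_i$. The balls of radius $s_0$ around the nodes of $X$ are disjoint, so one of them avoids $Z$. The component of $H-Z$ containing this ball has more than $s_0$ nodes. So does the union of the components meeting $S_i$. These two sets are disjoint, and the smaller one has fewer than $2k^2\le h_0s_0$ boundary edges. This contradicts Step~1.

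\textit{Step 3 (Appending $W\setminus\{i\}$).} The star $N[i]$ is induced, and it is attached to at most one short cycle, at a single place. Hence, at most one node of $W\setminus\{i\}$ has degree greater than two in $G[W]$. Every other node of $W\setminus\{i\}$ has a neighbor in $H$. Append the nodes of $W\setminus\{i\}$ in any order that puts the exceptional node last. Each appended node $v$ has an earlier neighbor in $G-i$, and at most $2k$ earlier neighbors in $G_i^+$. Those in $W$ lie in the same component of $G[W]$ as $v$, and each of them has an edge to $H$. Route them along these edges. By Step~2, the resulting ends and the neighbors of $v$ in $H$ are distinct and jointly linked to $S_i$ in $H$. This proves A3.\qed

\subsection{Proof of Theorem~\ref{thm3}:}

Let $\Theta^*$ be regular and satisfy the conclusion of Theorem~\ref{thm1}, and put $M=\Psi_T(\Theta^*)$. We claim that there are constants $\gamma,c_1>0$ with the following property. If $\Theta'$ is feasible for~\eqref{est}, has at most $\ell$ links, and satisfies $\|\Psi_T(\Theta')-M\|_F\le\gamma$, then an equivalent triple has the links of $\Theta^*$ and lies within $c_1\|\Psi_T(\Theta')-M\|_F$ of $\Theta^*$.

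Suppose not, and take counterexamples $\Theta_j$ for $\gamma=1/j$ and $c_1=j$. Along a subsequence, they have the same links and converge. By Lemma~\ref{l1}, the limit is a realization. By Theorem~\ref{thm1}, its trim part is equivalent to $\Theta^*$ and has $\ell$ links, so no link or agent is lost in the limit. After one fixed equivalence, we may thus assume that $\Theta_j\to\Theta^*$ in $\cP$. Choose an affine subspace of $\cP$ through $\Theta^*$ that is complementary to the directions of block diagonal similarity. By the inverse function theorem, block diagonal similarities tending to the identity move $\Theta_j$ into this subspace for large $j$. On this subspace, $\Psi_T$ has an injective derivative at $\Theta^*$, by Step~1 in the proof of Theorem~\ref{thm1}. It therefore has a Lipschitz local inverse, contradicting the choice of $\Theta_j$.

Each entry of $\hat M$ is an average of $d$ independent products of two Gaussian variables, and $\mathbb E\hat M=M$. By Bernstein's inequality and a union bound, for $d\ge\log(2/\delta)$,
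\[
\eta:=\|\hat M-M\|_F\le c_2\sqrt{\log(2/\delta)/d}
\]
with probability of at least $1-\delta$, where $c_2$ does not depend on $d$ or $\delta$. If $c$ is large enough, then $\eta<\lambda_d$ and $2\eta+\ell\lambda_d\le\gamma$. Comparing the objective values of $\hat\Theta$ and $\Theta^*$ gives $\|\hat\Theta\|_\lk\le\ell$ and $\|\Psi_T(\hat\Theta)-M\|_F\le\gamma$. The claim yields the first statement, so $\|\hat\Theta\|_\lk=\ell$. The same comparison now gives $\|\Psi_T(\hat\Theta)-M\|_F\le2\eta$, and the claim yields the second statement.\qed

\section{Case Studies}

In this section, we use two analytical examples to illustrate the scope of the results.

\subsection{Case Study 1: Chains and Radial Networks}

Theorem~\ref{thm1} does not require expansion. Let $G$ be a tree with at least two nodes whose leaves are ports, and take $V_0=V$. Given $i$, list the leaves other than $i$, followed by the remaining nodes in order of decreasing distance from $i$. The earlier neighbors of any remaining node in $G_i^+$ are roots of disjoint subtrees that have already been listed. Hence, Assumption~\ref{asp} holds. In particular, a generic chain with a port at each end is the unique sparsest realization, even among realizations whose graphs have cycles.

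\subsection{Case Study 2: Obstructions}

Some local condition and some connectivity condition are both unavoidable. If two hidden agents satisfy $N[i]=N[j]$, then mixing their states preserves the sparsity pattern, so uniqueness fails even when every other agent is a port. Next, suppose that a hidden subnetwork with $n_1$ agents and average degree at least four is attached to the rest by one edge. Its modal form, together with its connections to the rest, has fewer than $4n_1$ links. In this case, the true network is generically not a sparsest realization.

\section{Conclusion}

We studied whether the sparsest state-space model of a linear system is determined by input-output data. For generic networks satisfying a disjoint-path condition, this model is unique, coincides with the true network, and can be estimated consistently, with exact recovery of the graph from finitely many noisy trajectories. For locally tree-like expanders, the number of agents that must be actuated and measured is independent of the size of the network. For random regular graphs, it is proportional to the degree, and this order cannot be improved. It remains open to treat true networks with one-way couplings, and to determine the sample size and computation needed when the number of ports is bounded.

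\end{document}
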